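# A Short Proof of the Closed Form for Gaussian Schrödinger Bridges in Inner-Product Gromov–Wasserstein Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

The Schrödinger bridge problem in inner-product Gromov–Wasserstein (IGW) geometry minimizes kinetic energy plus Fisher information over curves of probability measures. Shrivastava et al. (2026) solved it in closed form for centered Gaussian endpoints. We give a shorter, elementary proof of their theorem. The dilations along the principal axes of a measure, suitably scaled, are orthonormal for the IGW metric tensor. Bessel's inequality therefore bounds both terms of the action in terms of the ordered eigenvalues of the second-moment matrix, and a scalar tangent-line inequality finishes the proof. No matrix variational problem or assignment problem has to be solved, and repeated eigenvalues need no separate treatment.

**Keywords:** Gromov–Wasserstein, Schrödinger Bridges, Bessel's Inequality

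## 1. Introduction

A geometry on the space $\mathcal P_2(\mathbb R^d)$ of probability measures assigns a cost to each way of deforming one distribution into another. Wasserstein geometry charges for the motion of individual points. Inner-product Gromov–Wasserstein (IGW) geometry charges for changes in the inner products between points, so rotations are free. Zhang et al. (2025) identified its metric tensor. Shrivastava et al. (2026) added the associated Fisher information to the kinetic action, obtaining the IGW Schrödinger bridge problem (IGW-SB).

Their main result, Theorem 4 in their paper, gives an explicit optimal bridge between nondegenerate centered Gaussians. Its proof, the only one we know of, is a sequence of reductions. Matrix Cauchy–Schwarz and Cramér–Rao inequalities reduce the problem to Gaussian curves. A minimization over cross-moment matrices in a moving eigenframe then leaves scalar problems. Finally, a Monge inequality for the scalar value function determines how the endpoint eigenvalues should be paired.

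We prove the same theorem by comparing an arbitrary curve directly with the proposed bridge. There are three simplifications:

1. We bound the kinetic energy and the Fisher information by the same instance of Bessel's inequality. This replaces both matrix inequalities, the formula for the inverse mobility operator, and the minimization over cross moments.
2. We sort the eigenvalues of a competing curve at every time. Each sorted eigenvalue automatically has the endpoints prescribed by the monotone pairing, so the assignment problem disappears.
3. We never differentiate the eigenvectors of a competing curve. The argument therefore also covers curves that have no continuous eigenframe.

**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 states the theorem and deduces it from three short lemmas, and Section 5 concludes. Appendix A justifies two standard identities, Appendix B proves the lemmas, and Appendix C compares the two proofs.

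## 2. Related Work

**Gromov–Wasserstein geometry** The Gromov–Wasserstein distance is due to Mémoli (2011), and Sturm (2012) described its tangent vectors as symmetric $L^2$ kernels. The mobility operator and metric tensor used here come from Zhang et al. (2025). Identity (2) below is this kernel viewpoint applied to their tensor. Karumanchi et al. (2026) study the IGW gradient flow of relative entropy and show that its second moments evolve autonomously. Burger et al. (2023) separate moments from shape in a related, covariance-modulated geometry.

**Schrödinger bridges and closed forms** For the Fisher-information form of the Schrödinger problem, see Chen et al. (2016) and Monsaingeon et al. (2023). Bunne et al. (2023) treat Gaussian bridges in Wasserstein geometry. Sorted spectra already describe static IGW transport between centered Gaussians (Salmona et al., 2021; Le et al., 2022; Dandapanthula et al., 2025). The theorem proved here belongs to Shrivastava et al. (2026). So do the statement of the Fisher information bound in Lemma 5, the scalar action, the use of its convexity, and the substitution $z=\lambda^2$.

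**Classical tools** Testing the score against linear fields is the idea behind the Cramér–Rao inequality, and we apply it directly in the IGW tensor. Lemma 6 is a known form of the Hellmann–Feynman formula. Its proof treats eigenvalues as differences of the extremal sums of Fan (1949), a device from eigenvalue sensitivity analysis (Overton and Womersley, 1993; Hiriart-Urruty and Ye, 1995). Our contribution is the way these tools are combined.

## 3. Setup and Preliminaries

**Notation** We write $\Sigma_\rho=\int xx^\top d\rho(x)$ for the second-moment matrix of $\rho\in\mathcal P_2(\mathbb R^d)$, and $\langle\cdot,\cdot\rangle_\rho$ for the inner product of $L^2(\rho;\mathbb R^d)$. A dot denotes a time derivative. Throughout, $\varepsilon>0$ is fixed.

### 3.1. The IGW metric tensor

For $u,w\in L^2(\rho;\mathbb R^d)$, the mobility operator and the metric tensor are

$$\mathcal L_\rho[w](x)=2\Sigma_\rho w(x)+2\int y\,\langle w(y),x\rangle\,d\rho(y),\qquad g_\rho(u,w)=\langle u,\mathcal L_\rho[w]\rangle_\rho. \tag{1}$$

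Put $k_w(x,y)=\langle w(x),y\rangle+\langle x,w(y)\rangle$. Then $\mathcal L_\rho[w](x)=2\int y\,k_w(x,y)\,d\rho(y)$, and symmetrizing in $x,y$ gives

$$g_\rho(u,w)=\iint k_u(x,y)\,k_w(x,y)\,d\rho(x)\,d\rho(y). \tag{2}$$

Thus $g_\rho$ is symmetric and positive semidefinite. If $S$ is skew-symmetric, the field $Sx$ has $k_{Sx}=0$, so adding it to either argument does not change $g_\rho$.

### 3.2. The IGW Schrödinger bridge problem

Call $\rho\in\mathcal P_2(\mathbb R^d)$ *regular* if $\Sigma_\rho\succ0$ and $\rho$ has a weakly differentiable density with $\nabla\rho=\rho\,\nabla\log\rho$ for a field $\nabla\log\rho\in L^2(\rho;\mathbb R^d)$.

**Definition 1 (IGW Fisher information)** *For regular $\rho$, let $w$ be the IGW gradient of the entropy. Then*

$$\mathcal I_{\rm IGW}(\rho)=g_\rho(w,w),\qquad\text{where }\ \mathcal L_\rho[w]=\nabla\log\rho. \tag{3}$$

*For all other $\rho$, set $\mathcal I_{\rm IGW}(\rho)=+\infty$.*

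The IGW gradient is the solution of the equation in (3) for which $\int xw(x)^\top d\rho$ is symmetric. Any other solution $w'$ gives the same value, since $g_\rho(w,w)=g_\rho(w,w')=g_\rho(w',w)=g_\rho(w',w')$.

**Definition 2 (IGW-SB)** *An admissible pair consists of a weakly continuous curve $(\rho_t)_{t\in[0,1]}$ in $\mathcal P_2(\mathbb R^d)$ and a Borel field $v$ with $\int_0^1\|v_t\|_{L^2(\rho_t)}dt<\infty$, such that $\partial_t\rho_t+\nabla\cdot(\rho_tv_t)=0$ in distributions. Its action is*

$$\mathcal A(\rho,v)=\int_0^1\big[g_{\rho_t}(v_t,v_t)+\varepsilon^2\mathcal I_{\rm IGW}(\rho_t)\big]\,dt. \tag{4}$$

*Given a fixed reflection $\mathbf I^-$, the value $\mathrm{SB}_{{\rm IGW},\varepsilon}(\mu,\nu)$ is the infimum of $\mathcal A$ over admissible pairs with $\rho_0=\mu$ and $\rho_1\in\{\nu,\mathbf I^-_\#\nu\}$.*

We use two standard identities, justified in Appendix A. Along an admissible pair, $\Sigma_t:=\Sigma_{\rho_t}$ is absolutely continuous and

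$$\dot\Sigma_t=\int\big(v_t(x)x^\top+xv_t(x)^\top\big)\,d\rho_t(x)\quad\text{for a.e. }t. \tag{5}$$

For regular $\rho$ and any $d\times d$ matrix $M$,

$$\langle Mx,\nabla\log\rho\rangle_\rho=-\operatorname{tr}M. \tag{6}$$

Shrivastava et al. (2026) leave the regularity conventions for the continuity equation implicit, and Definition 2 spells out the usual ones. Our lower bound uses the continuity equation only through (5), on which their proof also relies.

## 4. Closed-Form Solution for Gaussian Endpoints

Let $\mu=\mathcal N(0,\Sigma_\mu)$ and $\nu=\mathcal N(0,\Sigma_\nu)$, where

$$\Sigma_\mu=Q_\mu\operatorname{diag}(a_1,\dots,a_d)Q_\mu^\top,\qquad \Sigma_\nu=Q_\nu\operatorname{diag}(b_1,\dots,b_d)Q_\nu^\top,$$

with $0<a_1\le\dots\le a_d$ and $0<b_1\le\dots\le b_d$. After changing the sign of a column if necessary, the orthogonal matrices $Q_\mu,Q_\nu$ have the same determinant. Fix any $C^1$ path $Q_t$ of orthogonal matrices from $Q_\mu$ to $Q_\nu$. For $a,b>0$, define

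$$\lambda_{a,b}(t)=\Big((1-t)^2a^2+t^2b^2+2t(1-t)\sqrt{a^2b^2+\varepsilon^2/4}\Big)^{1/2}. \tag{7}$$

Denote the scalar action, and its value on this curve, by

$$J(\sigma)=\int_0^1\Big(\dot\sigma^2+\frac{\varepsilon^2}{4\sigma^2}\Big)dt,\qquad c_\varepsilon(a,b)=J(\lambda_{a,b}).$$

**Theorem 3 (Gaussian IGW bridge; Shrivastava et al., 2026, Theorem 4)** *Let $\lambda_i=\lambda_{a_i,b_i}$ and $\Lambda_t=\operatorname{diag}(\lambda_1(t),\dots,\lambda_d(t))$. The pair*

$$\rho_t^\star=\mathcal N(0,Q_t\Lambda_tQ_t^\top),\qquad v_t^\star(x)=\Big(\dot Q_tQ_t^\top+\tfrac12Q_t\dot\Lambda_t\Lambda_t^{-1}Q_t^\top\Big)x \tag{8}$$

*is optimal for IGW-SB among all admissible pairs, Gaussian or not. Moreover, the monotone pairing is optimal among all permutations $\pi$:*

$$\mathrm{SB}_{{\rm IGW},\varepsilon}(\mu,\nu)=\sum_i c_\varepsilon(a_i,b_i)=\min_\pi\sum_i c_\varepsilon(a_i,b_{\pi(i)}). \tag{9}$$

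**Remark 4** *The equality cases of the proof show that every optimal bridge has centered Gaussian marginals with ordered covariance eigenvalues $\lambda_i(t)$. See Appendix B.4.*

**Proof Outline** Lemma 5 bounds the integrand of (4) at a fixed time. Lemma 6 identifies the coefficients in that bound as the derivatives of the ordered eigenvalues. Lemma 7 compares each ordered eigenvalue with the curve (7).

**Lemma 5 (Bessel bound)** *Let $\rho$ be regular, and let $e_1,\dots,e_d$ be an orthonormal basis with $\Sigma_\rho e_i=\sigma_ie_i$. Write $x_i=\langle e_i,x\rangle$. The dilation fields*

$$\xi_i(x)=\frac{x_i}{2\sigma_i}\,e_i \tag{10}$$

*are orthonormal for $g_\rho$. For every $v\in L^2(\rho;\mathbb R^d)$,*

$$g_\rho(v,v)\ge\sum_i\langle v,2x_ie_i\rangle_\rho^2,\qquad \mathcal I_{\rm IGW}(\rho)\ge\sum_i\frac1{4\sigma_i^2}. \tag{11}$$

*The second inequality is an equality when $\rho$ is a centered Gaussian.*

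**Proof** See Appendix B.1. ∎

**Lemma 6 (Derivatives of ordered eigenvalues)** *Let $(\Sigma_t)_{t\in[0,1]}$ be an absolutely continuous curve of symmetric matrices. Its eigenvalues $\sigma_1(t)\le\dots\le\sigma_d(t)$ are absolutely continuous. For a.e. $t$, every orthonormal basis with $\Sigma_te_i=\sigma_i(t)e_i$ satisfies $\dot\sigma_i(t)=\langle e_i,\dot\Sigma_te_i\rangle$ for all $i$.*

**Proof** See Appendix B.2. ∎

**Lemma 7 (Scalar comparison)** *Let $\sigma$ be absolutely continuous and a.e. positive on $[0,1]$, with $\sigma(0)=a>0$ and $\sigma(1)=b>0$. Then $J(\sigma)\ge c_\varepsilon(a,b)$, with equality only for $\sigma=\lambda_{a,b}$.*

**Proof** See Appendix B.3. ∎

**Proof of Theorem 3** *Lower bound.* Let $(\rho,v)$ be a competitor with finite action, so that $\rho_t$ is regular for a.e. $t$. Let $\sigma_1(t)\le\dots\le\sigma_d(t)$ be the eigenvalues of $\Sigma_t$. Reflections preserve the spectrum, so $\sigma_i(0)=a_i$ and $\sigma_i(1)=b_i$ for either choice of terminal measure. At almost every time, Lemma 6 and (5) give

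$$\dot\sigma_i(t)=\langle e_i,\dot\Sigma_te_i\rangle=\langle v_t,2x_ie_i\rangle_{\rho_t}.$$

By Lemma 5, the integrand of (4) is therefore at least $\sum_i\big(\dot\sigma_i^2+\varepsilon^2/(4\sigma_i^2)\big)$. Integrating and applying Lemma 7,

$$\mathcal A(\rho,v)\ \ge\ \sum_iJ(\sigma_i)\ \ge\ \sum_ic_\varepsilon(a_i,b_i). \tag{12}$$

*Attainment.* Let $Z\sim\mathcal N(0,I)$ and $X_t=Q_t\Lambda_t^{1/2}Z$. Then $X_t$ has law $\rho_t^\star$ and $\dot X_t=v_t^\star(X_t)$, so (8) is an admissible pair from $\mu$ to $\nu$. Taking the columns of $Q_t$ as the basis in Lemma 5, we have

$$v_t^\star(x)=\dot Q_tQ_t^\top x+\sum_i\dot\lambda_i(t)\,\xi_i(x).$$

The matrix $\dot Q_tQ_t^\top$ is skew-symmetric and the $\xi_i$ are orthonormal, so the kinetic energy is $\sum_i\dot\lambda_i^2$. The Fisher information is $\sum_i1/(4\lambda_i^2)$ by Lemma 5. Hence $\mathcal A(\rho^\star,v^\star)=\sum_ic_\varepsilon(a_i,b_i)$, and (8) is optimal.

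This construction did not use the order of the $b_i$. Listing the eigenpairs of $\Sigma_\nu$ in any order $\pi$ therefore gives a competitor with action $\sum_ic_\varepsilon(a_i,b_{\pi(i)})$. Applying (12) to it proves (9). ∎

## 5. Conclusion and Discussion

The proof explains why the Gaussian bridge splits into scalar problems. Where the spectrum is simple, $\xi_i$ is the IGW gradient of the $i$th eigenvalue of $\Sigma_\rho$, and these gradients are orthonormal at Gaussian and non-Gaussian measures alike. Every curve therefore pays at least the Euclidean kinetic energy of its ordered spectrum. The entropy gradient has components $-1/(2\sigma_i)$ along the same directions, which accounts for the inverse-square potential. The bridge (8) pays these two costs and nothing else.

## AI Disclosure

This paper, including its proofs, was written by an AI model.

## References

- L. Ambrosio, N. Gigli, and G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, second edition, 2008.
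- C. Bunne, Y.-P. Hsieh, M. Cuturi, and A. Krause. The Schrödinger bridge between Gaussian measures has a closed form. In *AISTATS*, pages 5802–5833, 2023.
- M. Burger, M. Erbar, F. Hoffmann, D. Matthes, and A. Schlichting. Covariance-modulated optimal transport and gradient flows. arXiv:2302.07773, 2023.
- Y. Chen, T. T. Georgiou, and M. Pavon. On the relation between optimal transport and Schrödinger bridges: A stochastic control viewpoint. *J. Optim. Theory Appl.*, 169:671–691, 2016.
- S. Dandapanthula, A. Podkopaev, S. P. Kasiviswanathan, A. Ramdas, and Z. Goldfeld. Optimal transportation and alignment between Gaussian measures. arXiv:2512.03579, 2025.
- K. Fan. On a theorem of Weyl concerning eigenvalues of linear transformations. I. *Proc. Nat. Acad. Sci. U.S.A.*, 35:652–655, 1949.
- J.-B. Hiriart-Urruty and D. Ye. Sensitivity analysis of all eigenvalues of a symmetric matrix. *Numer. Math.*, 70:45–72, 1995.
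- V. Karumanchi, Z. Goldfeld, K. Kato, and Z. Zhang. Probabilistic representation and convergence of Gromov–Wasserstein gradient flows. arXiv:2608.19198, 2026.
- K. Le, D. Q. Le, H. Nguyen, D. Do, T. Pham, and N. Ho. Entropic Gromov–Wasserstein between Gaussian distributions. In *ICML*, pages 12164–12203, 2022.
- F. Mémoli. Gromov–Wasserstein distances and the metric approach to object matching. *Found. Comput. Math.*, 11(4):417–487, 2011.
- L. Monsaingeon, L. Tamanini, and D. Vorotnikov. The dynamical Schrödinger problem in abstract metric spaces. *Adv. Math.*, 426:109100, 2023.
- M. L. Overton and R. S. Womersley. Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Math. Program.*, 62:321–357, 1993.
- A. Salmona, J. Delon, and A. Desolneux. Gromov–Wasserstein distances between Gaussian distributions. arXiv:2104.07970, 2021.
- M. Shrivastava, P. Dawani, R. Deb, A. Banerjee, and A. Raj. Schrödinger bridge in inner-product Gromov–Wasserstein geometry. Manuscript, 2026.
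- K.-T. Sturm. The space of spaces: curvature bounds and gradient flows on the space of metric measure spaces. arXiv:1208.0434, 2012.
- Z. Zhang, Z. Goldfeld, K. Greenewald, Y. Mroueh, and B. K. Sriperumbudur. Gradient flows and Riemannian structure in the Gromov–Wasserstein geometry. *Found. Comput. Math.*, 2025. doi:10.1007/s10208-025-09722-w.

## Appendix A. Preliminaries

Identities (5) and (6) are integrations by parts, and only the cutoff needs justification. Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty(\mathbb R^d)$ equals $1$ on the unit ball.

**Identity (5).** An admissible pair satisfies $\mathcal W_2(\rho_s,\rho_t)\le\int_s^t\|v_r\|_{L^2(\rho_r)}dr$ (Ambrosio et al., 2008, Theorem 8.3.1), so its second moments are bounded. For a quadratic form $q$, the continuity equation gives

$$\int q\chi_R\,d\rho_t-\int q\chi_R\,d\rho_0=\int_0^t\langle\nabla(q\chi_R),v_r\rangle_{\rho_r}\,dr.$$

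Since $\|\nabla(q\chi_R)(x)\|\le C\|x\|$ uniformly in $R$, dominated convergence removes the cutoff. Taking for $q$ the entries of $xx^\top$ gives the integrated form of (5).

**Identity (6).** By the definition of the weak gradient,

$$\langle\chi_RMx,\nabla\log\rho\rangle_\rho=-\int\big(\chi_R\operatorname{tr}M+\langle\nabla\chi_R,Mx\rangle\big)\,d\rho.$$

The function $\langle\nabla\chi_R,Mx\rangle$ is bounded uniformly in $R$ and vanishes for $\|x\|<R$. Letting $R\to\infty$ gives (6).

## Appendix B. Proofs

### B.1. Proof of Lemma 5

Since $\int y\,y_i\,d\rho(y)=\Sigma_\rho e_i=\sigma_ie_i$, each of the two terms of $\mathcal L_\rho[\xi_i]$ in (1) equals $x_ie_i$. Thus

$$\mathcal L_\rho[\xi_i]=2x_ie_i,\qquad g_\rho(u,\xi_i)=\langle u,2x_ie_i\rangle_\rho\quad\text{for all }u. \tag{13}$$

Taking $u=\xi_j$ gives $g_\rho(\xi_j,\xi_i)=\delta_{ij}$. As $g_\rho$ is symmetric and positive semidefinite, Bessel's inequality holds:

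$$g_\rho(u,u)-\sum_ig_\rho(u,\xi_i)^2=g_\rho(u^\perp,u^\perp)\ge0,\qquad u^\perp:=u-\sum_ig_\rho(u,\xi_i)\,\xi_i. \tag{14}$$

The choice $u=v$ gives the first bound in (11). The choice $u=w$, with $w$ as in (3), gives the second, because (6) yields

$$g_\rho(\xi_i,w)=\langle\xi_i,\nabla\log\rho\rangle_\rho=-\frac1{2\sigma_i}.$$

If $\rho$ is a centered Gaussian, then $\nabla\log\rho=-\sum_ix_ie_i/\sigma_i$. By (13) we may take $w=-\sum_i\xi_i/(2\sigma_i)$, and equality holds. ∎

### B.2. Proof of Lemma 6

Put $s_0=0$ and $s_k=\sigma_1+\dots+\sigma_k$. Fan's principle states that

$$s_k(t)=\min\{\operatorname{tr}(P\Sigma_t):P\text{ is an orthogonal projection of rank }k\}.$$

Indeed, in an eigenbasis $\operatorname{tr}(P\Sigma_t)=\sum_iP_{ii}\sigma_i(t)$, where the weights $P_{ii}\in[0,1]$ sum to $k$. Such a sum is smallest when the first $k$ weights equal $1$. It follows that $|s_k(t)-s_k(r)|\le k\|\Sigma_t-\Sigma_r\|_{\rm op}$. Hence $s_k$ and $\sigma_k=s_k-s_{k-1}$ are absolutely continuous.

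Fix $t\in(0,1)$ at which $\Sigma$ and all the $s_k$ are differentiable, and fix an orthonormal basis with $\Sigma_te_i=\sigma_i(t)e_i$. The function

$$r\longmapsto\sum_{i\le k}\langle e_i,\Sigma_re_i\rangle-s_k(r)$$

is nonnegative and vanishes at $r=t$, so its derivative there is zero. Thus $\dot s_k(t)=\sum_{i\le k}\langle e_i,\dot\Sigma_te_i\rangle$. Subtracting the same identity for $k-1$ proves the claim. ∎

### B.3. Proof of Lemma 7

Write $\lambda=\lambda_{a,b}$, $m=\sqrt{a^2b^2+\varepsilon^2/4}$ and $V(s)=\varepsilon^2/(4s^2)$. The function

$$z=\lambda^2=a^2+2(m-a^2)t+(a^2+b^2-2m)t^2$$

is positive on $[0,1]$ by (7). Since $\dddot z=0$, the expression $\dot z^2-2z\ddot z$ is constant. Evaluating it at $t=0$ gives

$$-4\lambda^3\ddot\lambda=\dot z^2-2z\ddot z=4(m^2-a^2b^2)=\varepsilon^2,$$

that is, $V'(\lambda)=2\ddot\lambda$.

Put $h=\sigma-\lambda$. The convex function $V$ lies above its tangent lines on $(0,\infty)$, so $V(\sigma)\ge V(\lambda)+2\ddot\lambda h$ almost everywhere. Adding $\dot\sigma^2=(\dot\lambda+\dot h)^2$ gives

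$$\dot\sigma^2+V(\sigma)\ \ge\ \dot\lambda^2+V(\lambda)+\dot h^2+2\frac{d}{dt}\big(\dot\lambda h\big).$$

Since $h(0)=h(1)=0$, integration yields $J(\sigma)\ge J(\lambda)+\int_0^1\dot h^2\,dt$. This proves both the inequality and its equality case. ∎

### B.4. Proof of Remark 4

This argument is not needed for Theorem 3. For an optimal pair, both inequalities in (12) are equalities. Lemma 7 gives $\sigma_i=\lambda_i$, and the Fisher bound in (11) is an equality for a.e. $t$.

At such a time, (14) and (2) give $k_{w^\perp}=0$, and hence $\mathcal L_{\rho_t}[w^\perp]=0$. By (3) and (13), this says that $\nabla\rho_t=-\rho_t\Sigma_t^{-1}x$. The function $\rho_t(x)\exp(\frac12\langle x,\Sigma_t^{-1}x\rangle)$ then has zero weak gradient, so $\rho_t=\mathcal N(0,\Sigma_t)$. Both sides are weakly continuous in $t$, so they agree at every time. ∎

## Appendix C. Comparison with the Original Proof

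Both proofs use identities (5) and (6) and the convexity of the scalar action. The other steps correspond as follows. Numbers in the middle column refer to Shrivastava et al. (2026).

| Step | Original proof | This proof |
|---|---|---|
| Kinetic energy | Matrix Cauchy–Schwarz (Lemma 12), then constrained minimization over cross moments (Eqs. 53–67) | Bessel's inequality (14) |
| Fisher information | Inverse mobility formula (Lemma 10) and matrix Cramér–Rao (Eq. 46) | The same inequality (14) |
| Non-Gaussian competitors | Gaussian realization through ODE uniqueness (Lemma 8) | No separate step |
| Eigenvalue derivatives | Differentiation of a moving eigenframe (Eqs. 56–66) | First-derivative test in a fixed basis |
| Endpoint pairing | Endpoint variation formula, Monge property and uncrossing (Eqs. 79–85) | Automatic from sorting |

Working in a fixed basis also removes an implicit regularity assumption. With $\tau=t-\frac12$, consider

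$$\Sigma_t=\begin{pmatrix}1+\tau&0\\0&1-\tau\end{pmatrix}\ \text{ for }\tau\le0,\qquad \Sigma_t=\begin{pmatrix}1&\tau\\\tau&1\end{pmatrix}\ \text{ for }\tau\ge0.$$

This curve is Lipschitz and positive definite, but its principal axes jump by $45^\circ$ at $t=\frac12$. It therefore has no continuous eigenframe. Lemma 6 applies to it unchanged.
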